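\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\step}[2]{\par\medskip\noindent\framebox{{\bf Step #1.} #2}\par\nopagebreak\smallskip\noindent}

\begin{document}
\title[The sharp parameter condition for splitting algorithms]
{The Sharp Parameter Condition for Splitting Algorithms for Equilibrium and Inclusion Problems on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

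\begin{abstract}
We study the relaxed resolvent algorithm of Khammahawong, Kumam and Chaipunya for common solutions of equilibrium and inclusion problems on an Hadamard manifold. We allow any finite number of problems, and parameters that vanish at unrelated rates. A scalar Riccati recursion in the parameters defines a series whose divergence implies convergence to a common solution. If the inner relaxation parameters stay away from zero, this is the best possible condition: given lower bounds on the proximal parameters guarantee convergence if and only if their series diverges, and the worst case of the best residual after $N$ steps has exact order $(1+\Sigma_N)^{-1/2}$, where $\Sigma_N$ is the partial sum. For parameters of bounded variation we characterize convergence for each individual parameter sequence. Applications to minimization and minimax problems are given.
\end{abstract}
\maketitle

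\section{Introduction}

Let $K$ be a nonempty closed convex subset of a Hilbert space and let $F:K\times K\to\R$. The equilibrium problem, which goes back to Fan \cite{Fan} and to Blum and Oettli \cite{BO}, asks for a point of
\[
EP(F)=\{x\in K: F(x,y)\ge0\ \text{ for all }y\in K\}.
\]
Minimization problems, variational inequalities and saddle point problems all have this form.

The inclusion problem for a maximal monotone operator $A$ asks for a point $x$ with $0\in A(x)$. The proximal point method of Martinet \cite{Mar} and Rockafellar \cite{Roc} approximates one by iterating the resolvents $J^A_{\lambda_n}$. Br\'ezis and Lions \cite{BL} proved that $\sum\lambda_n^2=\infty$ suffices for weak convergence, and a rotation of the plane shows that no weaker condition does.

Both problems have been carried over to Hadamard manifolds. Ferreira and Oliveira \cite{FO} treated convex minimization, Li, L\'opez and Mart\'in-M\'arquez \cite{LLM} treated monotone vector fields, and Colao et al.\ \cite{CLMM} and Wang et al.\ \cite{WLLY} treated equilibrium problems. In 2019, Khammahawong, Kumam and Chaipunya \cite{KKC} proposed to solve the two problems simultaneously by the iteration
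\begin{equation}\label{eq:kkc}
y_n=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}J^A_{\lambda_n}(x_n),\qquad
z_n=T^F_{r_n}(y_n),\qquad
x_{n+1}=\exp_{x_n}\beta_n\exp_{x_n}^{-1}z_n,
\end{equation}
where $T^F_r$ is the resolvent of $F$. Their main result \cite[Theorem 3.4]{KKC} gives convergence to a point of $EP(F)\cap A^{-1}(\zero)$ if this set is nonempty, $A$ is maximal monotone, $F$ is monotone and satisfies semicontinuity, convexity and coercivity assumptions, and
\begin{equation}\label{eq:old}
0<a\le\alpha_n,\beta_n\le b<1,\qquad 0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty,\qquad \liminf_{n\to\infty}r_n>0 .
\end{equation}

Several related results are known. For one operator, the Br\'ezis--Lions condition was extended to CAT(0) spaces by Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LNS}; see \cite{CK} for recent work on monotone vector fields in such spaces. For several operators, Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} treat cyclic products of fixed firmly nonexpansive mappings, and Passty \cite{Pas} obtains ergodic convergence in Hilbert space when the resolvents share one vanishing parameter. Modified schemes, with anchor or viscosity terms, are studied in \cite{AMMC,BM,Visc}. For projections in $\R^d$, Aharoni and Censor \cite{AC} showed that it is enough for each set separately to receive infinite total weight. One might therefore expect that $\sum\lambda_n^2=\sum r_n^2=\infty$ is enough in \eqref{eq:kkc}. This is false, even in the plane and for nonincreasing parameters (Example \ref{ex:mono}).

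In this paper we find the correct joint condition. Write $\hat t=t/(1+t)$, put $s_0=s_0'=0$, and define
\begin{equation}\label{eq:intro}
s_{n+1}=\frac{s_n+\alpha_n\beta_n\hat\lambda_n^2}{1+\beta_ns_n},\qquad
s'_{n+1}=\frac{s'_n+\beta_n\hat r_n^2}{1+\beta_ns'_n},\qquad
\Sigma_N=\sum_{n<N}\beta_n\min\{s_n,s_n'\}^2 .
\end{equation}
We prove the following statements, together with their analogues for any finite number of problems.
\begin{enumerate}
\item For arbitrary $\alpha_n,\beta_n\in(0,1]$ and $\lambda_n,r_n>0$, the single condition $\Sigma_\infty=\infty$ can replace \eqref{eq:old}. The best residual after $N$ steps is $O((1+\Sigma_N)^{-1/2})$, with a constant independent of the manifold. As long as the iterates exist, $F$ need only be pseudomonotone and upper semicontinuous in its first variable.
\item Let $\inf\alpha_n>0$. Lower bounds on $\lambda_n$ and $r_n$ guarantee convergence for all problems \emph{if and only if} the series computed from these bounds diverges. The residual estimate is sharp up to a constant factor, for every choice of lower bounds and every $N$.
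\item If in addition $\{\alpha_n\lambda_n\}$ and $\{r_n\}$ have bounded variation, then \eqref{eq:kkc} with exactly these parameters solves all problems if and only if $\sum\beta_n\min\{\lambda_n,r_n\}^2=\infty$.
\end{enumerate}
To our knowledge, these characterizations are new already for alternating resolvents in Euclidean space.

Two ideas in the proofs are borrowed from Sturm--Liouville theory. One is the classical derivation of Hardy inequalities from the Riccati equation $s'+s^2=w$. The other is Otelbaev's averaging of a potential over intervals whose length is reciprocal to their mass; see \cite{CS,FN}. The Fej\'er argument is the standard one, used also in \cite{FO,KKC}.

Section \ref{sec:pre} collects the geometric background and the properties of the recursion. Section \ref{sec:main} contains the algorithm, the convergence theorem and the matching lower bound. Section \ref{sec:app} treats minimization problems, where the exact condition turns out to be weaker, and minimax problems, where it does not.

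\section{Preliminaries}\label{sec:pre}

Throughout, $\N=\{0,1,2,\dots\}$, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $K\subseteq M$ is nonempty, closed and geodesic convex. We use the following standard facts \cite{Sak}. Closed bounded subsets of $M$ are compact. Each $\exp_x:T_xM\to M$ is a diffeomorphism, and $\|\exp_x^{-1}y\|=d(x,y)$. The functions $d(\cdot,y)$ and $d^2(\cdot,y)$ are geodesic convex, and
\begin{equation}\label{eq:cos}
d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le d^2(x,y),\qquad x,y,z\in M.
\end{equation}

A \emph{vector field} $A$ assigns to each $x\in M$ a possibly empty set $A(x)\subseteq T_xM$. It is \emph{monotone} if
\begin{equation}\label{eq:monotone}
\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0
\end{equation}
whenever $u\in A(x)$ and $v\in A(y)$. A monotone field with domain in $K$ is \emph{maximal monotone on $K$} if each pair $x\in K$, $u\in T_xM$ that satisfies \eqref{eq:monotone} for all $y$ and all $v\in A(y)$ has $u\in A(x)$. The \emph{resolvent} of $A$ is
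\[
J^A_\lambda(y)=\{u\in M:\exp_u^{-1}y\in\lambda A(u)\},\qquad\lambda>0.
\]

A bifunction $F:K\times K\to\R$ is \emph{monotone} if $F(x,y)+F(y,x)\le0$ for all $x,y$. It is \emph{pseudomonotone}, a weaker property, if $F(x,y)\ge0$ implies $F(y,x)\le0$. Following a well-known construction (cf.\ \cite{AKT,WLLY}), we attach to $F$ the field
\[
A_F(z)=\{v\in T_zM: F(z,y)\ge\langle v,\exp_z^{-1}y\rangle\ \text{ for all }y\in K\},\qquad z\in K,
\]
with $A_F(z)=\emptyset$ for $z\notin K$. Then $A_F^{-1}(\zero)=EP(F)$, and $J_r^{A_F}$ is by definition the resolvent $T_r^F$ of \cite{CLMM,KKC}.

\begin{dfn}
Vector fields $A_1,\dots,A_m$ form an \emph{admissible family} if the set $\Omega=\bigcap_iA_i^{-1}(\zero)$ is nonempty and, for each $i$,
\begin{itemize}
\item[(H1)] $\langle v,\exp_z^{-1}\omega\rangle\le0$ whenever $\omega\in\Omega$ and $v\in A_i(z)$;
\item[(H2)] if $v_k\in A_i(z_k)$, $z_k\to z$ and $\|v_k\|\to0$, then $\zero\in A_i(z)$.
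\end{itemize}
\end{dfn}

\begin{lem}\label{lem:adm}
Suppose that each $A_i$ is either maximal monotone on a closed geodesic convex set, or equal to $A_F$ for a pseudomonotone bifunction $F$ that is upper semicontinuous in its first variable. If $\Omega\ne\emptyset$, the family is admissible. Moreover, {\rm(H1)} holds for every $\omega\in A_i^{-1}(\zero)$.
\end{lem}

\begin{proof}
For a maximal monotone field, (H1) is a case of \eqref{eq:monotone}. For (H2), pass to the limit in \eqref{eq:monotone} with $(x,u)=(z_k,v_k)$ and use maximality. If $\omega\in EP(F)$ and $v\in A_F(z)$, then $F(\omega,z)\ge0$, so $\langle v,\exp_z^{-1}\omega\rangle\le F(z,\omega)\le0$. In the situation of (H2), $F(z_k,y)\ge-\|v_k\|d(z_k,y)$ for all $y\in K$, and upper semicontinuity gives $F(z,y)\ge0$.
\end{proof}

For an admissible family we measure accuracy by the \emph{residuals}
\[
R_i(x)=\inf\{d(x,z)+\|v\|: z\in M,\ v\in A_i(z)\},\qquad R(x)=\Big(\sum_{i=1}^mR_i(x)^2\Big)^{1/2}.
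\]
Each $R_i$ is $1$-Lipschitz and satisfies $R_i(x)\le d(x,\Omega)$. By (H2), $R_i(x)=0$ exactly when $\zero\in A_i(x)$. If $J=J_1^{A_i}$ is everywhere defined and nonexpansive, then $\frac12d(x,Jx)\le R_i(x)\le2d(x,Jx)$, so $R_i$ is equivalent to the usual fixed point residual.

The last lemma of this section describes the recursion in \eqref{eq:intro}.

\begin{lem}\label{lem:ric}
Let $0<\beta_n\le1$ and $0\le w_n\le\beta_n$. Put $s_0=0$ and $s_{n+1}=(s_n+w_n)/(1+\beta_ns_n)$. Then the following hold.
\begin{itemize}
\item[(i)] $0\le s_n\le1$, and $s_n$ is a nondecreasing function of each $w_j$.
\item[(ii)] If $k\le n$, $W=\sum_{k\le j<n}w_j$ and $B=\sum_{k\le j<n}\beta_j$, then
\[
\frac{W}{1+BW}\le s_n\le W+\frac1{1+B}.
\]
\item[(iii)] $\sum_{n<N}w_n\le2\big(1+\sum_{n<N}\beta_ns_n^2\big)$.
\end{itemize}
\end{lem}

\begin{proof}
The map $\Phi_n(s)=(s+w_n)/(1+\beta_ns)$ is nondecreasing in $w_n$, and in $s\ge0$ because $\beta_nw_n\le1$. Also $\Phi_n(1)\le1$. This proves (i).

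Both bounds in (ii) hold for $n=k$. The lower one passes from $n$ to $n+1$ because
\[
\Phi_n\Big(\frac W{1+BW}\Big)=\frac{W+w_n(1+BW)}{1+(B+\beta_n)W}\ge\frac{W+w_n}{1+(B+\beta_n)(W+w_n)}.
\]
For the upper one, use $\Phi_n(s)\le w_n+s/(1+\beta_ns)$. The last fraction is increasing and $1$-Lipschitz in $s$, and equals $1/(1+B+\beta_n)$ at $s=1/(1+B)$.

Finally, $s_{n+1}-s_n=(w_n-\beta_ns_n^2)/(1+\beta_ns_n)\ge w_n/2-\beta_ns_n^2$. Summation gives (iii).
\end{proof}

\section{Main Results}\label{sec:main}

Let $m\ge2$ and let $A_1,\dots,A_m$ be an admissible family. We look for a point of $\Omega$ by the following method.

\begin{alg}\label{alg}
Let $\alpha_{n,i},\beta_n\in(0,1]$ and $\lambda_{n,i}>0$. Choose $x_0\in M$. Given $x_n$, put $y_{n,0}=x_n$ and compute
\begin{align*}
u_{n,i}&\in J^{A_i}_{\lambda_{n,i}}(y_{n,i-1}),\qquad
y_{n,i}=\exp_{y_{n,i-1}}\alpha_{n,i}\exp^{-1}_{y_{n,i-1}}u_{n,i}\qquad(i=1,\dots,m),\\
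x_{n+1}&=\exp_{x_n}\beta_n\exp_{x_n}^{-1}y_{n,m}.
\end{align*}
\end{alg}

Iteration \eqref{eq:kkc} is the case $m=2$, $A_1=A$, $A_2=A_F$, with $(\alpha_{n,1},\alpha_{n,2})=(\alpha_n,1)$ and $(\lambda_{n,1},\lambda_{n,2})=(\lambda_n,r_n)$. Our results apply to every sequence that satisfies the recursion. Conditions under which the resolvent steps are solvable can be found in \cite{LLM,WLLY}.

Recall that $\hat t=t/(1+t)$. From the parameters alone we define
\begin{equation}\label{eq:s}
w_{n,i}=\alpha_{n,i}\beta_n\hat\lambda_{n,i}^2,\qquad s_{0,i}=0,\qquad s_{n+1,i}=\frac{s_{n,i}+w_{n,i}}{1+\beta_ns_{n,i}},\qquad \sigma_n=\min_is_{n,i},
\end{equation}
and, for $N\in\N\cup\{\infty\}$,
\[
\Sigma_N=\sum_{n<N}\beta_n\sigma_n^2,\qquad \Lambda_N=\sum_{n<N}\min_iw_{n,i}.
\]
We write $\Sigma_N(\ell)$ and $\Lambda_N(\ell)$ for the same quantities computed with numbers $\ell_{n,i}>0$ in place of $\lambda_{n,i}$. Lemma \ref{lem:ric}(i) and (iii) give
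\begin{equation}\label{eq:compare}
\Lambda_N\le2(1+\Sigma_N),\qquad\text{and}\qquad \Sigma_N(\ell)\le\Sigma_N\ \text{ if }\ \ell_{n,i}\le\lambda_{n,i}\text{ for all }n,i.
\end{equation}

\begin{thm}\label{thm:upper}
Let $A_1,\dots,A_m$ be admissible, let $\{x_n\}$ be generated by Algorithm \ref{alg}, and put $d_0=d(x_0,\Omega)$.
\begin{itemize}
\item[(i)] For every $N\in\N$,
\[
\min_{0\le n\le N}R(x_n)\le\frac{5m\,d_0}{\sqrt{1+\Sigma_N}}.
\]
\item[(ii)] If $\Sigma_\infty=\infty$, then $\{x_n\}$ converges to a point $x^*\in\Omega$.
\item[(iii)] If $\Sigma_\infty=\infty$ and the error bound $d(x_n,\Omega)\le\kappa R(x_n)$ holds for some $\kappa>0$ and all $n$, then
$d(x_N,x^*)\le2d_0\,e^{-\Sigma_N/(56m^2\kappa^2)}$ for all $N\in\N$.
\end{itemize}
\end{thm}

\begin{proof}
Put
\[
\delta_{n,i}=d(y_{n,i-1},u_{n,i}),\qquad D_n=\sum_i\alpha_{n,i}\delta_{n,i}^2,\qquad\rho_n=\sqrt{mD_n}.
\]
By the Cauchy--Schwarz inequality, $\sum_i\sqrt{\alpha_{n,i}}\,\delta_{n,i}\le\rho_n$. There are four steps.

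\step{I}{The distance to each solution does not increase.}
Let $\omega\in\Omega$. By \eqref{eq:cos} and (H1),
\begin{equation}\label{eq:res}
d^2(u_{n,i},\omega)\le d^2(y_{n,i-1},\omega)-\delta_{n,i}^2 .
\end{equation}
Convexity of $d^2(\cdot,\omega)$ gives $d^2(y_{n,i},\omega)\le d^2(y_{n,i-1},\omega)-\alpha_{n,i}\delta_{n,i}^2$. Summing over $i$ and using convexity once more, we obtain
\begin{equation}\label{eq:fejer}
d^2(x_{n+1},\omega)\le d^2(x_n,\omega)-\beta_nD_n .
\end{equation}
Taking infima, we may replace $\omega$ by $\Omega$ here. In particular, $\sum\beta_nD_n\le d_0^2$.

\step{II}{The number $\rho_n$ controls the displacement and the residuals.}
Since $d(x_n,y_{n,i})\le\sum_{j\le i}\alpha_{n,j}\delta_{n,j}$, we have
\begin{equation}\label{eq:move}
d(x_n,x_{n+1})\le\beta_n\rho_n .
\end{equation}
The set $A_i(u_{n,i})$ contains a vector of norm $\delta_{n,i}/\lambda_{n,i}$. Hence
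\[
R_i(x_n)\le d(x_n,u_{n,i})+\frac{\delta_{n,i}}{\lambda_{n,i}}\le\sum_{j<i}\alpha_{n,j}\delta_{n,j}+\frac{\delta_{n,i}}{\hat\lambda_{n,i}} .
\]
After multiplication by $\sqrt{\alpha_{n,i}}\,\hat\lambda_{n,i}\le1$, the right side is at most $\rho_n$. Thus
\begin{equation}\label{eq:wR}
w_{n,i}R_i(x_n)^2\le\beta_n\rho_n^2 .
\end{equation}

\step{III}{The recursion \eqref{eq:s} yields a Lyapunov function.}
Fix $n$ and $i$, drop these indices from $s,w,\beta,\rho$, and put $\xi=R_i(x_n)$. By \eqref{eq:move}, $R_i(x_{n+1})\le\xi+\beta\rho$, so
\[
s_{n+1,i}R_i(x_{n+1})^2\le\frac{s(\xi+\beta\rho)^2}{1+\beta s}+w(\xi+\beta\rho)^2 .
\]
The last term is at most $4\beta\rho^2$, by \eqref{eq:wR} and $w\le\beta\le1$. For the first term, the inequalities $2s\xi\rho\le\frac12s^2\xi^2+2\rho^2$ and $\beta s\le1$ give
\[
\frac{s(\xi+\beta\rho)^2}{1+\beta s}\le s\xi^2-\frac{\beta s^2\xi^2}{2(1+\beta s)}+\frac{2+\beta s}{1+\beta s}\,\beta\rho^2\le s\xi^2-\frac14\beta s^2\xi^2+2\beta\rho^2 .
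\]
Therefore
\[
s_{n+1,i}R_i(x_{n+1})^2\le s_{n,i}R_i(x_n)^2-\tfrac14\beta_n\sigma_n^2R_i(x_n)^2+6m\beta_nD_n .
\]
Sum over $i$ and use \eqref{eq:fejer}. The result is
\begin{equation}\label{eq:lyap}
\mathcal E_{n+1}\le\mathcal E_n-\tfrac14\beta_n\sigma_n^2R(x_n)^2,\qquad\text{where}\quad
\mathcal E_n=6m^2d^2(x_n,\Omega)+\sum_is_{n,i}R_i(x_n)^2 .
\end{equation}

\step{IV}{Convergence and rates.}
Since $\mathcal E_0=6m^2d_0^2$, we have $\sum_n\beta_n\sigma_n^2R(x_n)^2\le24m^2d_0^2$. Adding $R(x_0)^2\le md_0^2$ proves (i).

If $\Sigma_\infty=\infty$, the same estimate gives $\liminf R(x_n)=0$. The sequence is bounded and $R$ is continuous, so some cluster point $x^*$ lies in $\Omega$. By \eqref{eq:fejer}, $d(x_n,x^*)$ is nonincreasing, and hence $x_n\to x^*$.

Under the error bound, $\mathcal E_n\le7m^2d^2(x_n,\Omega)\le7m^2\kappa^2R(x_n)^2$. Then \eqref{eq:lyap} gives
\[
6m^2d^2(x_N,\Omega)\le\mathcal E_N\le\mathcal E_0\,e^{-\Sigma_N/(28m^2\kappa^2)}.
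\]
By \eqref{eq:fejer}, $d(x^*,\omega)\le d(x_N,\omega)$ for every $\omega\in\Omega$, so $d(x_N,x^*)\le2d(x_N,\Omega)$. This proves (iii).
\end{proof}

For fixed parameters, (iii) is a linear rate of the familiar kind; compare \cite{BNP}. The next theorem shows that (i) and (ii) cannot be improved. By a \emph{bilinear problem} we mean a family $A_i=A_{F_i}$, where $F_1,\dots,F_m$ are skew-symmetric bilinear forms on the Euclidean space $\R^m$, restricted to a compact simplex, with $\Omega=\{0\}$. Each such $A_i$ is the sum of a skew linear map and the normal cone of the simplex, so it is maximal monotone and its resolvents are everywhere defined and single-valued \cite{BC}. For $m=2$, the pair $(A_{F_1},F_2)$ satisfies all the assumptions on $(A,F)$ in \cite[Theorem 3.4]{KKC}.

\begin{thm}\label{thm:lower}
Let $0<a\le\alpha_{n,i}\le1$, $\beta_n\in(0,1]$, $\ell_{n,i}>0$ and $N\in\N\cup\{\infty\}$.
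\begin{itemize}
\item[(i)] Suppose that $\Sigma_N(\ell)<\infty$. There are a bilinear problem, a point $x_0$ of its simplex with $\|x_0\|=1$, and parameters $\lambda_{n,i}\ge\ell_{n,i}$ such that Algorithm \ref{alg} satisfies
\[
\|x_n\|\ge\frac12\quad\text{and}\quad R(x_n)\ge\frac{c}{\sqrt{1+\Sigma_N(\ell)}}\qquad\text{for all }n\in\N,\ n\le N.
\]
The constant $c>0$ depends only on $m$ and $a$.
\item[(ii)] Put $b_n=(\alpha_{n,i}\ell_{n,i})_{i=1}^m$, and suppose that $V=\|b_0\|_\infty+\sum_n\|b_{n+1}-b_n\|_\infty$ and $\Lambda_N(\ell)$ are finite. Then the conclusion of {\rm(i)} holds with $\lambda_{n,i}=\ell_{n,i}$, with $\Lambda_N(\ell)$ in place of $\Sigma_N(\ell)$, and with $c>0$ depending only on $m$, $a$ and $V$.
\end{itemize}
\end{thm}

The solution sets of the $m$ problems will be the lateral faces of a thin simplex with apex $0$. We steer the iterates from face to face so slowly that they lose little of their norm. Three lemmas are needed, and the first one constructs the route. Let $\mathcal P$ be the set of probability vectors in $\R^m$, with vertices $e_1,\dots,e_m$.

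\begin{lem}\label{lem:path}
For all parameters as in Algorithm \ref{alg} and every $N\in\N\cup\{\infty\}$, there is a sequence $\{\theta_n\}\subset\mathcal P$ such that
\begin{equation}\label{eq:energy}
\sum_{n<N}\Big(\frac{\|\theta_{n+1}-\theta_n\|^2}{\beta_n}+\sum_{i:\ \theta_{n+1,i}>0}w_{n,i}\Big)\le C_m(1+\Sigma_N),
\end{equation}
where $C_m$ depends only on $m$.
\end{lem}

\begin{proof}
Each summand in \eqref{eq:energy} is lower semicontinuous on the compact metrizable space $\mathcal P^{\N}$. The case $N=\infty$ therefore follows from the finite case by passing to a convergent subsequence. The case $N=0$ is trivial, so let $1\le N<\infty$. For $n\ge N$, redefine $\beta_n=1$ and $w_{n,i}=0$. By Lemma \ref{lem:ric}(ii), we now have $\sigma_{N+k}\le1/(1+k)$, so
\[
\Sigma:=\sum_{n\in\N}\beta_n\sigma_n^2\le\Sigma_N+2 .
\]

Put $t_n=\sum_{j<n}\beta_j$. For an interval $I\subset\R$, let $W_i(I)$ be the sum of $w_{n,i}$ over all $n$ with $t_{n+1}\in I$. Since $w_{n,i}\le\beta_n\le1$, we have $W_i(I)\le|I|+1$. Consider the dyadic intervals $Q=[kL,(k+1)L)$ with $k\in\N$ and $L\in\{1,2,4,\dots\}$, and write $3Q=[(k-1)L,(k+2)L)$. Call $Q$ \emph{light} if
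\[
W_{i(Q)}(3Q)\le4/|Q|\quad\text{for some index }i(Q),
\]
and fix one such index. Unit intervals are light, whereas $[0,L)$ is not light for large $L$, because all $w_{0,i}$ are positive. Hence the family $\mathcal Q$ of light intervals whose dyadic parent is not light covers $[0,\infty)$. We claim that
\begin{equation}\label{eq:count}
\sum_{Q\in\mathcal Q}\frac1{|Q|}\le300\,\Sigma .
\end{equation}

Suppose that $P=[t,t+2L)$ is dyadic and not light, and put $P^+=[t+4L,t+6L)$. Let $k$ be the first index with $t_{k+1}\in3P$. If $t_n\in P^+$, then
\[
\sum_{k\le j<n}w_{j,i}\ge W_i(3P)>\frac2L\quad\text{for all }i,\qquad\sum_{k\le j<n}\beta_j=t_n-t_k\le8L+1\le9L .
\]
Lemma \ref{lem:ric}(ii) gives $\sigma_n\ge1/(10L)$ for these $n$. The corresponding $\beta_n$ add up to at least $2L-1\ge L$. For fixed $L$ the intervals $P^+$ are disjoint, and each $P$ has two children. So the number of members of $\mathcal Q$ of length $L$ is at most $\frac2L\sum\{\beta_n:\sigma_n\ge1/(10L)\}$. Summing over dyadic $L$, we get
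\[
\sum_{Q\in\mathcal Q}\frac1{|Q|}\le2\sum_n\beta_n\sum_{L:\ 1/L\le10\sigma_n}\frac1{L^2}\le\frac{800}3\,\Sigma ,
\]
which proves \eqref{eq:count}.

For $Q\in\mathcal Q$ let $\psi_Q(t)=\max\{0,1-\operatorname{dist}(t,Q)/|Q|\}$. This function equals $1$ on $Q$, vanishes outside $3Q$, and satisfies $\int(\psi_Q')^2=2/|Q|$. Define $f=(f_1,\dots,f_m)$ by $f_i=\sup\{\psi_Q:Q\in\mathcal Q,\ i(Q)=i\}$, with $\sup\emptyset=0$. Then $\max_if_i=1$ on $[0,\infty)$, and
\[
\sum_n\frac{\|f(t_{n+1})-f(t_n)\|^2}{\beta_n}\le\sum_{Q\in\mathcal Q}\sum_n\frac{|\psi_Q(t_{n+1})-\psi_Q(t_n)|^2}{t_{n+1}-t_n}\le\sum_{Q\in\mathcal Q}\frac2{|Q|}.
\]
Moreover,
\[
\sum_n\sum_{i:\ f_i(t_{n+1})>0}w_{n,i}\le\sum_{Q\in\mathcal Q}W_{i(Q)}(3Q)\le\sum_{Q\in\mathcal Q}\frac4{|Q|}.
\]
The map $x\mapsto x/\|x\|_1$ is $(1+\sqrt m)$-Lipschitz on $\{\|x\|_1\ge1\}$ for the Euclidean norm. Hence $\theta_n=f(t_n)/\|f(t_n)\|_1$ satisfies \eqref{eq:energy}.
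\end{proof}

We now define the test problem. Fix $0<\varepsilon\le1$ and write points of $\R^{m+1}$ as $x=(x^{(0)},\dots,x^{(m)})$. Let $M$ be the $m$-dimensional Euclidean subspace given by $x^{(1)}+\dots+x^{(m)}=\varepsilon x^{(0)}$. Put $\pi(\theta)=(1,\varepsilon\theta)$ for $\theta\in\mathcal P$, and
\begin{equation}\label{eq:test}
K=\{\tau\pi(\theta):0\le\tau\le1,\ \theta\in\mathcal P\},\qquad F_i(x,y)=\varepsilon\big(x^{(0)}y^{(i)}-x^{(i)}y^{(0)}\big).
\end{equation}
Note that $1<\|\pi(\theta)\|\le\sqrt2$ and $\|\pi(\theta)-\pi(\theta')\|=\varepsilon\|\theta-\theta'\|\le2\varepsilon$. Also,
\begin{equation}\label{eq:F}
F_i\big(\tau\pi(\theta),\tau'\pi(\theta')\big)=\varepsilon^2\tau\tau'(\theta_i'-\theta_i),\qquad|F_i(x,y)|\le\varepsilon\|x\|\|y\| .
\end{equation}

\begin{lem}\label{lem:test}
The problem \eqref{eq:test} has the following properties.
\begin{itemize}
\item[(i)] $\Omega=\{0\}$, and $R(x)\ge\varepsilon\|x\|/(2m)$ for all $x\in K$.
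\item[(ii)] Let $G$ be a linear combination of $F_1,\dots,F_m$, let $y\in K$ with $\|y\|\le1$, and let $u=T^G_1(y)$. Then $\langle y-u,u\rangle=0$, and $u\neq0$ unless $y=0$. For all $x\in K$,
\begin{equation}\label{eq:VI}
\langle y-u,x\rangle\le G(u,x)\qquad\text{and}\qquad\langle y-u,x\rangle\le2\varepsilon\|y-u\| .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(i) Clearly $0\in\Omega$. Let $x=\tau\pi(\theta)$, choose $i$ with $\theta_i\ge1/m$, and let $v\in A_{F_i}(z)$. If $z^{(i)}=0$, then $\|x-z\|\ge\varepsilon\tau/m$. Otherwise take $j\ne i$ and $y=z+z^{(i)}(0,e_j-e_i)\in K$. Then
\[
-\varepsilon z^{(0)}z^{(i)}=F_i(z,y)\ge\langle v,y-z\rangle\ge-\sqrt2\,z^{(i)}\|v\|,
\]
so $\|v\|\ge\varepsilon z^{(0)}/m$. Since $\|x-z\|\ge|\tau-z^{(0)}|$, in both cases $\|x-z\|+\|v\|\ge\varepsilon\tau/m\ge\varepsilon\|x\|/(2m)$. This proves (i).

(ii) By definition, $G(u,x)\ge\langle y-u,x-u\rangle$ for all $x\in K$. The choice $x=0$ gives $\langle y-u,u\rangle\ge0$. Hence $\|u\|\le1$ and $u^{(0)}<1$, so we may also choose $x=(1+t)u$ with small $t>0$. This gives $\langle y-u,u\rangle=0$, and with it the first inequality in \eqref{eq:VI}. If $u=0$, that inequality at $x=y$ shows that $y=0$, and the second inequality is trivial. If $u$ is a positive multiple of $\pi(\theta)$ and $x=\tau'\pi(\theta')$, then $\langle y-u,x\rangle=\tau'\langle y-u,\pi(\theta')-\pi(\theta)\rangle\le2\varepsilon\|y-u\|$.
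\end{proof}

A \emph{reference path} is a sequence $q_n=\tau_n\pi(\theta_n)\in K$ such that, with $\Delta_n=q_n-q_{n+1}$,
\[
\|q_0\|=1,\qquad\|q_n\|\le1,\qquad\tau_n\ge\tfrac12,\qquad\langle\Delta_n,q_{n+1}\rangle\le0 .
\]
For such a path define $\eta_n\in\R^m$ by
\begin{equation}\label{eq:eta}
\eta_{n,i}=\frac{\langle\Delta_n,\pi(e_i)-\pi(\theta_{n+1})\rangle}{\varepsilon^2\beta_n\tau_{n+1}},\quad\text{so that}\quad
\langle\eta_n,\theta_{n+1}\rangle=0,\quad\|\eta_n\|_\infty\le\frac{4\|\Delta_n\|}{\varepsilon\beta_n}.
\end{equation}

\begin{lem}\label{lem:follow}
Let $\alpha_{n,i}\ge a>0$, let $N\in\N\cup\{\infty\}$, and let $\{q_n\}$ be a reference path. Suppose that there are $\gamma_n\in\R$ such that the numbers $\mu_{n,i}=\gamma_n+\eta_{n,i}$, $n<N$, satisfy
\begin{itemize}
\item[(C1)] $\mu_{n,i}\le\alpha_{n,i}\lambda_{n,i}$ for all $i$;
\item[(C2)] $\mu_{n,i}\ge\min\{\alpha_{n,i}\lambda_{n,i},1\}$ whenever $\theta_{n+1,i}>0$;
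\item[(C3)] $\varepsilon^2\sum_{n<N}\beta_n\|\mu_n\|_\infty^2\le a/(36m^3)$.
\end{itemize}
Then Algorithm \ref{alg} for the problem \eqref{eq:test}, started at $x_0=q_0$, satisfies $\|x_n\|\ge1/2$ and $R(x_n)\ge\varepsilon/(4m)$ for all $n\in\N$ with $n\le N$.
\end{lem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:upper}. By Step I there, all points produced by the algorithm have norm at most $1$, and $\sum\beta_nD_n\le1$. These points lie in $K$, since $K$ is convex.

Fix $n<N$ and put $q=q_{n+1}$. For $x=\tau\pi(\theta)\in K$, formulas \eqref{eq:F} and \eqref{eq:eta} give
\begin{equation}\label{eq:drift}
\beta_n\sum_i\mu_{n,i}F_i(q,x)=\varepsilon^2\beta_n\tau_{n+1}\tau\langle\eta_n,\theta\rangle=\tau\langle\Delta_n,\pi(\theta)-\pi(\theta_{n+1})\rangle\ge\langle\Delta_n,x\rangle .
\end{equation}

Now fix $i$, put $y=y_{n,i-1}$, and drop the indices from $u,\alpha,\lambda,\mu,\delta$. By \eqref{eq:VI} and skew symmetry,
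\begin{equation}\label{eq:two}
\langle u-y,q\rangle\ge\lambda F_i(q,u)\qquad\text{and}\qquad\langle u-y,q\rangle\ge-2\varepsilon\delta .
\end{equation}
We claim that
\begin{equation}\label{eq:one}
\alpha\langle u-y,q\rangle\ge\mu F_i(q,u)-2\varepsilon|\mu|\delta .
\end{equation}
The first inequality in \eqref{eq:two} gives this if $\mu=\alpha\lambda$. It also does so if $\theta_{n+1,i}=0$, since then $F_i(q,u)\ge0$ and (C1) applies. In the remaining case, $1\le\mu<\alpha\lambda$ by (C2). Then \eqref{eq:one} follows by combining the two inequalities in \eqref{eq:two} with the weights $\mu/\lambda$ and $\alpha-\mu/\lambda\in(0,1]$.

Both $\delta_{n,i}$ and $\|u_{n,i}-x_n\|$ are at most $\sum_j\delta_{n,j}\le\sqrt{mD_n/a}$. Also, $x_{n+1}-x_n=\beta_n\sum_i\alpha_{n,i}(u_{n,i}-y_{n,i-1})$. Summing \eqref{eq:one} over $i$ and using the bound in \eqref{eq:F}, we get
\[
\langle x_{n+1}-x_n,q\rangle\ge\beta_n\sum_i\mu_{n,i}F_i(q,x_n)-3m\varepsilon\beta_n\|\mu_n\|_\infty\sqrt{mD_n/a}.
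\]
By \eqref{eq:drift}, this implies
\[
\langle x_{n+1},q_{n+1}\rangle\ge\langle x_n,q_n\rangle-3\varepsilon\sqrt{m^3/a}\;\beta_n\|\mu_n\|_\infty\sqrt{D_n}.
\]
By the Cauchy--Schwarz inequality and (C3), the subtracted terms add up to at most $1/2$. Thus $\|x_n\|\ge\langle x_n,q_n\rangle\ge1/2$ for $n\le N$, and Lemma \ref{lem:test}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $w_{n,i}$ be computed from $\ell$, and take $\{\theta_n\}$ from Lemma \ref{lem:path}. The unit vectors $q_n=\pi(\theta_n)/\|\pi(\theta_n)\|$ form a reference path. Since the projection onto the unit ball is nonexpansive, $\|\Delta_n\|\le\varepsilon\|\theta_{n+1}-\theta_n\|$. For $n<N$ put
\[
h_n=\max_{i:\ \theta_{n+1,i}>0}\min\{\ell_{n,i},1\},\qquad\gamma_n=h_n+\|\eta_n\|_\infty,\qquad\lambda_{n,i}=\max\Big\{\ell_{n,i},\frac{\mu_{n,i}}{\alpha_{n,i}}\Big\},
\]
and let $\lambda_{n,i}=\ell_{n,i}$ for $n\ge N$. Then (C1) holds. If $\theta_{n+1,i}>0$ and $\mu_{n,i}<\alpha_{n,i}\lambda_{n,i}$, then $\lambda_{n,i}=\ell_{n,i}$ and
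\[
\min\{\ell_{n,i},1\}\le h_n\le\mu_{n,i}<\ell_{n,i}.
\]
This forces $\mu_{n,i}\ge1$, so (C2) holds. Finally, $\|\mu_n\|_\infty\le h_n+2\|\eta_n\|_\infty$ and $\min\{t,1\}\le2\hat t$. Hence, by \eqref{eq:eta} and \eqref{eq:energy},
\[
\sum_{n<N}\beta_n\|\mu_n\|_\infty^2\le\sum_{n<N}\Big(\frac8a\sum_{i:\ \theta_{n+1,i}>0}w_{n,i}+128\frac{\|\theta_{n+1}-\theta_n\|^2}{\beta_n}\Big)\le\frac{128C_m}a\big(1+\Sigma_N(\ell)\big).
\]
So (C3) holds for $\varepsilon=c'(1+\Sigma_N(\ell))^{-1/2}$ with a small constant $c'=c'(m,a)\in(0,1]$. Lemma \ref{lem:follow} gives the assertion.

(ii) Let $\lambda_{n,i}=\ell_{n,i}$ and assume that $\varepsilon^2V\le1/2$. Choose a unit vector $q_0\in K$ and put
\[
q_{n+1}=T_1^{G_n}(q_n),\qquad G_n=\beta_n\sum_ib_{n,i}F_i .
\]
By Lemma \ref{lem:test}(ii), $q_n=\tau_n\pi(\theta_n)$ with $\tau_n>0$, $\langle\Delta_n,q_{n+1}\rangle=0$, and $\|q_{n+1}\|^2=\|q_n\|^2-\|\Delta_n\|^2$. The first inequality in \eqref{eq:VI} at $x=q_n$ reads
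\[
\|\Delta_n\|^2\le\varepsilon^2\beta_n\tau_n\tau_{n+1}\langle b_n,\theta_n-\theta_{n+1}\rangle .
\]
The inner products on the right are therefore nonnegative. Summation by parts shows that they add up to at most $V$. Thus
\[
\sum_n\frac{\|\Delta_n\|^2}{\beta_n}\le\varepsilon^2V\le\frac12 .
\]
It follows that $\|q_n\|^2\ge1/2$ and $\tau_n\ge1/2$. So $\{q_n\}$ is a reference path, and $\sum\beta_n\|\eta_n\|_\infty^2\le16V$ by \eqref{eq:eta}.

Put $\gamma_n=\langle b_n,\theta_{n+1}\rangle$. The first inequality in \eqref{eq:VI} at $x=\pi(e_i)$ says that $\eta_{n,i}\le b_{n,i}-\gamma_n$, which is (C1). Since $\langle b_n-\mu_n,\theta_{n+1}\rangle=0$, equality holds whenever $\theta_{n+1,i}>0$, which gives (C2). Furthermore, $0\le\gamma_n\le\min_ib_{n,i}+\|\eta_n\|_\infty$, so $\|\mu_n\|_\infty\le\min_ib_{n,i}+2\|\eta_n\|_\infty$. From $\ell_{n,i}\le V/a$ we get $\beta_nb_{n,i}^2\le(1+V/a)^2w_{n,i}$. Consequently,
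\[
\sum_{n<N}\beta_n\|\mu_n\|_\infty^2\le2(1+V/a)^2\Lambda_N(\ell)+128V .
\]
Both (C3) and $\varepsilon^2V\le1/2$ hold for $\varepsilon=c'(1+\Lambda_N(\ell))^{-1/2}$ with a small constant $c'=c'(m,a,V)\in(0,1]$. Lemma \ref{lem:follow} applies again.
\end{proof}

We call a choice of parameters \emph{convergent} if, for every Hadamard manifold and every admissible family on it, each sequence generated by Algorithm \ref{alg} converges to a point of $\Omega$. Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:compare}, give the characterizations announced in the introduction.

\begin{cor}\label{cor:iff}
Let $\inf_{n,i}\alpha_{n,i}>0$.
\begin{itemize}
\item[(i)] Let $\ell_{n,i}>0$. Every choice of $\lambda_{n,i}\ge\ell_{n,i}$ is convergent if and only if $\Sigma_\infty(\ell)=\infty$. For each $N\in\N$, the supremum of $\min_{n\le N}R(x_n)/d(x_0,\Omega)$ over these choices, all admissible families and all $x_0\notin\Omega$ lies between two positive multiples of $(1+\Sigma_N(\ell))^{-1/2}$. The two constants depend only on $m$ and $\inf\alpha_{n,i}$.
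\item[(ii)] Suppose that $\{\alpha_{n,i}\lambda_{n,i}\}_n$ has bounded variation for each $i$, as happens when both factors are bounded and monotone. Then the parameters are convergent if and only if $\sum_n\beta_n\min_i\lambda_{n,i}^2=\infty$.
\end{itemize}
\end{cor}

In (ii) the $\lambda_{n,i}$ are bounded, so the stated series diverges exactly when $\Lambda_\infty=\infty$. The next corollary contains \cite[Theorem 3.4]{KKC}, because \eqref{eq:old} implies its condition (a).

\begin{cor}\label{cor:kkc}
Let $A$ be maximal monotone on $K$, let $F$ be pseudomonotone and upper semicontinuous in its first variable, and let $EP(F)\cap A^{-1}(\zero)\ne\emptyset$. Let $\alpha_n,\beta_n\in(0,1]$ and $\lambda_n,r_n>0$. If $\Sigma_\infty=\infty$ in \eqref{eq:intro}, then every sequence generated by \eqref{eq:kkc} converges to a point of $EP(F)\cap A^{-1}(\zero)$. Each of the following conditions implies $\Sigma_\infty=\infty$:
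\begin{itemize}
\item[(a)] $\sum_n\beta_n\min\{\alpha_n\hat\lambda_n^2,\hat r_n^2\}=\infty$;
\item[(b)] there are disjoint nonempty finite intervals of integers $I_k\subset\N$ with
\[
\sum_k\min\Big\{\sum_{n\in I_k}\alpha_n\beta_n\hat\lambda_n^2,\ \sum_{n\in I_k}\beta_n\hat r_n^2,\ \Big(\sum_{n\in I_k}\beta_n\Big)^{-1}\Big\}=\infty .
\]
\end{itemize}
\end{cor}

\begin{proof}
Convergence follows from Lemma \ref{lem:adm} and Theorem \ref{thm:upper}, and (a) suffices by \eqref{eq:compare}. For (b), take $\{\theta_n\}$ from Lemma \ref{lem:path} with $N=\infty$. At the first index of $I_k$, some coordinate $i$ of $\theta$ is at least $1/2$. If $\theta_{n+1,i}>0$ for all $n\in I_k$, then $I_k$ contributes at least $\sum_{I_k}w_{n,i}$ to \eqref{eq:energy}. Otherwise it contributes at least $(4\sum_{I_k}\beta_n)^{-1}$, by the Cauchy--Schwarz inequality. So the left side of \eqref{eq:energy} is infinite, and $\Sigma_\infty=\infty$.
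\end{proof}

Condition (b) combines the sums of Br\'ezis and Lions with the reciprocal block lengths that occur in quasi-cyclic control \cite{Tse}. In the next two examples $m=2$ and $\alpha_{n,i}=\beta_n=1$, so that $x_{n+1}=T^F_{r_n}J^A_{\lambda_n}x_n$.

\begin{exa}\label{ex:mono}
Let $c_k=2^{-k^2}$, and divide $\N$ into consecutive blocks of lengths $c_k^{-2}$, $k\in\N$. On block $k$, put $(\lambda_n,r_n)=(c_k,c_{k+1})$ if $k$ is even and $(\lambda_n,r_n)=(c_{k+1},c_k)$ if $k$ is odd. Both sequences are nonincreasing, and $\sum\lambda_n^2=\sum r_n^2=\infty$. However, $\sum\min\{\lambda_n,r_n\}^2=\sum4^{-2k-1}<\infty$. Theorem \ref{thm:lower}(ii) gives a bilinear problem in the plane whose iterates stay away from $\Omega$. They have no limit at all, because \eqref{eq:wR} and $\sum_nw_{n,i}=\infty$ would force a limit to lie in $\Omega$.
\end{exa}

\begin{exa}
Let $p\ge1$ and $n_k=\lfloor k^p\rfloor$ for $k\ge1$. Put $\ell_{n_k,1}=1$ for odd $k$, $\ell_{n_k,2}=1$ for even $k$, and $\ell_{n,i}=2^{-n}$ otherwise. Then $\Lambda_\infty(\ell)<\infty$ for every $p$. For $n_k<n\le n_{k+1}$, apply the lower bound of Lemma \ref{lem:ric}(ii) from the index $n_{k-1}$ and the upper bound from the index $n_{k-1}+1$. This shows that $\sigma_n$ has order $k^{1-p}$, that is, order $n^{1/p-1}$. So these lower bounds guarantee convergence exactly when $p\le2$.
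\end{exa}

\begin{rem}\label{rem:rot}
For arbitrary parameters, convergence requires $\sum_nw_{n,i}=\infty$ for each $i$. This is the classical rotation example. Let $K$ be the closed unit disc of $\mathbb C=\R^2$, let $F_i(x,y)=\langle\sqrt{-1}\,x,y\rangle$, and let the other bifunctions vanish. Then $\Omega=\{0\}$. For $x_0\in K$ and $t=\alpha_{n,i}\beta_n$,
\[
|x_{n+1}|^2=\Big(1-t(2-t)\frac{\lambda_{n,i}^2}{1+\lambda_{n,i}^2}\Big)|x_n|^2 .
\]
The factors are positive and at least $1-4w_{n,i}$, so their product is positive if $\sum_nw_{n,i}<\infty$.
\end{rem}

\begin{rem}
Corollary \ref{cor:iff}(i) identifies the weakest sufficient condition that is preserved when the proximal parameters are increased. We do not claim that every individual parameter sequence of unbounded variation with $\Sigma_\infty<\infty$ fails. Nor do we claim that $\Sigma_\infty=\infty$ is necessary when $\inf\alpha_{n,i}=0$.
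\end{rem}

\section{Applications}\label{sec:app}

We now return to the two applications considered in \cite[Section 4]{KKC}. In this section $F:K\times K\to\R$ is pseudomonotone and upper semicontinuous in its first variable, $\alpha_n,\beta_n\in(0,1]$, and $\lambda_n,r_n>0$.

\subsection{Minimization problems}
Let $g:M\to\R$ be geodesic convex, and let $S_g$ be its set of minimizers. Such a function is locally Lipschitz \cite{Udr}, hence Lipschitz on bounded sets. Its subdifferential $\partial g$ is the field $A_G$ of the monotone bifunction $G(x,y)=g(y)-g(x)$ on $M\times M$. For $A=\partial g$, the two parameter sequences need no coordination, and we obtain an exact condition for every individual choice of parameters. This sharpens \cite[Theorem 4.3]{KKC}.

\begin{thm}
Let $EP(F)\cap S_g\ne\emptyset$, and let $\{x_n\}$ be generated by \eqref{eq:kkc} with $A=\partial g$. If
\begin{equation}\label{eq:min}
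\sum_n\alpha_n\beta_n\hat\lambda_n=\infty\qquad\text{and}\qquad\sum_n\beta_n\hat r_n^2=\infty,
\end{equation}
then $\{x_n\}$ converges to a point of $EP(F)\cap S_g$. If either series converges, this conclusion fails for some Euclidean problem of dimension at most two.
\end{thm}

\begin{proof}
Fix $\omega\in\Omega=EP(F)\cap S_g$. Put $\varphi=g-\min g$, $u_n=J^{\partial g}_{\lambda_n}(x_n)$, $\delta_n=d(x_n,u_n)$ and $h_n=d(x_n,EP(F))$. All $x_n$ and $u_n$ lie in the closed ball of radius $d(x_0,\omega)$ about $\omega$. Let $L>0$ be a Lipschitz constant of $g$ on a larger ball. Then $\delta_n\le L\lambda_n$, and $\delta_n\le d(x_0,\omega)$ by \eqref{eq:res}. So $\delta_n\le C\hat\lambda_n$ with $C=L+d(x_0,\omega)$.

By the last assertion of Lemma \ref{lem:adm} and \eqref{eq:cos}, $d(z_n,e)\le d(y_n,e)$ for all $e\in EP(F)$. Convexity of the distance therefore gives
\begin{equation}\label{eq:h}
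h_{n+1}\le h_n+\alpha_n\beta_n\delta_n\le h_n+C\alpha_n\beta_n\hat\lambda_n .
\end{equation}
The subgradient inequality gives $\langle\exp_{u_n}^{-1}x_n,\exp_{u_n}^{-1}\omega\rangle\le-\lambda_n\varphi(u_n)$. Keeping this term in Step I of the proof of Theorem \ref{thm:upper}, we find
\begin{equation}\label{eq:gap}
\sum_n\alpha_n\beta_n\big(\delta_n^2+2\lambda_n\varphi(u_n)\big)<\infty .
\end{equation}
By \eqref{eq:wR} and the second condition in \eqref{eq:min}, $\liminf R_2(x_n)=0$. Hence some cluster point lies in $EP(F)$, and $\liminf h_n=0$.

Suppose that no cluster point lies in $\Omega$. Then there is $\zeta>0$ with $\max\{h_n,\varphi(x_n)\}>2\zeta$ for all large $n$. Let $I=\{n:\varphi(x_n)>2\zeta\}$. For $n\in I$ we have $\varphi(u_n)\ge\zeta$ or $\delta_n\ge\zeta/L$. Thus \eqref{eq:gap} implies $\sum_{n\in I}\alpha_n\beta_n\hat\lambda_n<\infty$. Choose a large $k$ with
\[
h_k\le\zeta\qquad\text{and}\qquad C\sum_{n\in I,\ n\ge k}\alpha_n\beta_n\hat\lambda_n\le\zeta .
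\]
By \eqref{eq:h} and induction, $h_n\le2\zeta$ and $n\in I$ for all $n\ge k$. This contradicts the first condition in \eqref{eq:min}. So some cluster point lies in $\Omega$, and \eqref{eq:fejer} gives convergence.

If the first series converges, take $M=\R$, $K=[-1,1]$, $F=0$, $g(x)=x^2/2$ and $x_0=1$. Then $x_{n+1}=(1-\alpha_n\beta_n\hat\lambda_n)x_n$ has a positive limit, while $\Omega=\{0\}$. If the second series converges, take $g=0$ and the bifunction of Remark \ref{rem:rot}.
\end{proof}

\subsection{Saddle points in a minimax problem}
Let $K=K_1\times K_2$, where $K_j$ is a nonempty closed geodesic convex subset of an Hadamard manifold $M_j$. Let $H:K\to\R$ be geodesic concave and upper semicontinuous in the first variable, and geodesic convex and lower semicontinuous in the second. The bifunction
\[
F_H\big((x,y),(x',y')\big)=H(x,y')-H(x',y)
\]
is monotone and upper semicontinuous in $(x,y)$. Its equilibrium points form the set $S_H$ of saddle points of $H$. Its field $A_{F_H}$ is the usual saddle field
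\[
V_H(x,y)=\partial\big(-H(\cdot,y)\big)(x)\times\partial\big(H(x,\cdot)\big)(y),
\]
with subdifferentials taken relative to $K_1$ and $K_2$. In contrast with minimization, the joint condition is needed here.

\begin{thm}
Let $EP(F)\cap S_H\ne\emptyset$, and let $\{x_n\}$ be generated by \eqref{eq:kkc} with $A=V_H$. If $\Sigma_\infty=\infty$, then $\{x_n\}$ converges to a point of $EP(F)\cap S_H$. If $\inf\alpha_n>0$ and $\Sigma_\infty(\ell)<\infty$, this conclusion fails for some bilinear $H$, some skew-symmetric bilinear $F$, and some $\lambda_n\ge\ell_{n,1}$, $r_n\ge\ell_{n,2}$.
\end{thm}

\begin{proof}
The first assertion follows from Lemma \ref{lem:adm} and Theorem \ref{thm:upper}. For the second, take the bilinear problem $F_1,F_2$, the parameters and the iterates $\bar x_n$ given by Theorem \ref{thm:lower}(i) with $m=2$ and $N=\infty$. Let $K_1=K_2$ be its simplex, and regard $H_i=F_i$ as a saddle function. Then
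\[
F_{H_i}\big((x,y),(x',y')\big)=F_i(x,y')+F_i(y,x').
\]
Taking $x'=0$ or $y'=0$ shows that $S_{H_i}=EP(F_i)\times EP(F_i)$. Adding two copies of the inequality that defines $u=T^{F_i}_\lambda(y)$ shows that the resolvent of $F_{H_i}$ maps $(y,y)$ to $(u,u)$. Hence, for $H=H_1$ and $F=F_{H_2}$, iteration \eqref{eq:kkc} produces the points $(\bar x_n,\bar x_n)$. They stay away from the only common solution $(0,0)$.
\end{proof}

\end{document}
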